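# Any-Order Insertion for Flexible Length Masked Diffusion, at One Network Call per Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible masked diffusion models (FlexMDMs) build a string by inserting masks and unmasking them. Kim et al. (2025a) proved that an ideal FlexMDM is exact under every unmasking order. Their theorem leaves no choice of where to insert. It also assumes that a continuous-time chain is simulated without error, and gives no bound on the number of network calls. We lift both restrictions. By giving each gap its own clock, we prove exactness for policies that adaptively choose both where to insert and where to unmask. For every target of mean length $L$, the trajectory of any such policy can be generated exactly from the *unmodified* FlexMDM oracles with $L+O(\log(2+L))$ expected calls: one per token, and logarithmically many for all insertions together. The leading constant $1$ is optimal. Finally, we construct a variable-length model with the same freedom of order and no time input, and show that among models with its moves it is unique up to two parameters.

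## 1 Introduction

Masked diffusion models (MDMs) can reveal tokens in an order chosen at inference time (Zheng et al., 2024; Kim et al., 2025b). FlexMDMs (Kim et al., 2025a) carry this property over to strings of variable length by adding a second operation, the insertion of masks. Their main theorem says that, with perfect networks, adaptive unmasking does not change the output distribution.

The two operations are treated unequally in that theorem. An unmasking takes place wherever the sampler likes and costs one network call. Insertions must take place in all gaps at once, according to a continuous-time Markov chain (CTMC) whose rates vary with time and can be unbounded. The accompanying algorithm is exact only in the limit of infinitely many steps. *Can insertions also be made in any order, and what does it cost to make them exactly?*

We answer both parts of this question.

- **Insertions can be made in any order.** Exactness holds when the policy also selects which gaps to advance, and by how much. The theorem of Kim et al. is the case in which all gaps advance together.
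- **All insertions together cost logarithmically many calls.** The original oracles suffice to generate the whole trajectory with $L+O(\log(2+L))$ expected calls, regardless of the number of insertion steps. We assume only that the mean length $L$ is finite. No exact sampler improves the leading term.
- **A time input is not necessary.** An interpolant based on uniform binary trees samples any variable-length target exactly and in any order. We also classify the positive networks whose moves can be reordered in this way.

**Roadmap.** Section 2 recalls FlexMDMs. Section 3 introduces local clocks, and Section 4 states the main theorem and the lower bounds. Section 5 removes the clock. Proofs are in Appendices C–E.

**Closest work.** Later insertion models learn an insertion order (Patel et al., 2026a; Zhang et al., 2026) or fix one when the model is designed (Rojas et al., 2026). Here the order is left to an arbitrary policy at inference time. Our lower bound sharpens an $\Omega(n)$ bound of Chen, Cong and Li (2025) for MDMs. Appendix A gives a fuller comparison and credits the techniques we use.

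## 2 Preliminaries: Flexible Length Masked Diffusion

Let $p$ be a distribution on finite strings over a finite vocabulary $\Sigma$, with mean length $L<\infty$. Let $\mathbf m$ denote the mask.

**Completions.** A string $x\in(\Sigma\cup\{\mathbf m\})^\ell$ has gaps $0,\dots,\ell$. A *completion* of $x$ is a clean string $y$ together with positions $S=(s_1<\dots<s_\ell)$ such that $y^{s_i}=x^i$ whenever $x^i\ne\mathbf m$. With $s_0=0$ and $s_{\ell+1}=|y|+1$, gap $i$ hides
$$G_i=s_{i+1}-s_i-1$$
positions of $y$.

**The oracles.** Let $\alpha_t$ be the insertion schedule, and call $u=1-\alpha_t$ the *clock*. It falls continuously from $1$ to $0$. The FlexMDM posterior at $(x,u)$ gives a completion probability proportional to $p(y)u^{|y|-|x|}$, where $0^0=1$. An ideal network returns the unmasking posterior and the insertion expectation,
$$f[i,v]=\mathbb P(y^{s_i}=v),\qquad g_i=\mathbb E[G_i]. \tag{1}$$
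As in Kim et al., these are also available at $u=0$.

One *call* returns all entries of $f$ and $g$ at one input. If the input has no completion of positive weight, the call returns an error symbol. We count calls, and allow exact real arithmetic and randomness.

**Theorem (Kim et al., 2025a, Proposition 3 and Theorem E.1).** *Start from the empty string and alternate arbitrarily between two kinds of step: unmask any one mask according to $f$; or run, over the next interval of a time grid, the CTMC that inserts a mask in every gap $i$ at rate $g_i\dot\alpha_t/(1-\alpha_t)$. When $t=1$ and no masks remain, the string has law $p$.*

## 3 Any-Order Insertion: Training

**Challenge.** One cannot simply run these rates in a chosen gap. Let $p$ be uniform on $\{ab,ba\}$ and let $x=a$. Then $g=(\frac12,\frac12)$ for every $u>0$. The rate in the left gap has infinite integral, so running that gap alone inserts a mask there with probability $1$. The correct probability is $\frac12$. The failure occurs because waiting in a gap without seeing an insertion is evidence about that particular gap. A single clock cannot record this evidence.

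**Local clocks.** A *configuration* $z=(x,u)$ assigns a clock $u_i\in[0,1]$ to each gap of $x$. Define
$$q_z(y,S)\ \propto\ p(y)\prod_i u_i^{G_i} \tag{2}$$
on completions of $x$, and define $f(z)$ and $g(z)$ by (1). If all $u_i$ are equal, we say that $z$ has a *common clock*. In that case $f(z)$ and $g(z)$ are the original FlexMDM oracles.

**Design of the interpolant.** Draw $Y\sim p$, and give its positions independent uniform thresholds $W_j\in(0,1)$. Start from the empty string with clock $1$. There are two moves.

- **Unmask.** Choose a mask and reveal the token of $Y$ behind it.
- **Insert.** Choose target clocks $u_i'\le u_i$. Every hidden position $j$ in gap $i$ with $W_j\ge u_i'$ appears as a mask. The resulting subgaps have clock $u_i'$.

A *policy* chooses each move from the visible history and its own randomness. For example, it may finish one gap before touching any other. A run ends when all clocks are zero and no masks remain. We consider policies whose runs end after finitely many moves almost surely.

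**Proposition 1 (The posterior does not depend on the policy).** *Let $S$ list the positions of $Y$ that have appeared. Under every policy, the conditional law of $(Y,S)$ given the visible history is $q_z$, where $z$ is the current configuration.*

**Training.** At each input, the cross-entropy and Bregman losses of Kim et al. are minimized by a conditional law and a conditional mean. By Proposition 1, applying these losses to the interpolant above yields $f(z)$ and $g(z)$ on the configurations visited, whichever policy generates the training data.

## 4 Any-Order Insertion: Inference

**Fully adaptive samplers.** A *fully adaptive sampler* follows a policy without access to $Y$. At a configuration $z$, it answers an unmasking move by drawing from $f(z)$. It answers an insertion move by drawing the numbers of new masks from the mixture
$$G\sim q_z,\qquad K_i\mid G\sim\mathrm{Bin}(G_i,\delta_i)\ \text{ independently},\qquad \delta_i=1-u_i'/u_i, \tag{3}$$
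where $\delta_i=0$ if $u_i=0$. The counts in (3) are correlated, and a call returns only their means. It is therefore not evident that (3) can be sampled with finitely many calls.

**Theorem 1 (Any-order insertion and unmasking).** *For every $p$ of finite mean length $L$ and every policy, the following hold.*

**(a)** *The fully adaptive sampler outputs an exact sample from $p$. Every sampler covered by the theorem of Kim et al. is a fully adaptive sampler.*

**(b)** *Its entire trajectory can be generated exactly, move by move, using only the original common-clock oracles and*
$$L+O(\log(2+L))$$
*calls in expectation. After $O(\log(2+L))$ expected initial calls, an unmasking move costs one call and an insertion move costs none. The implied constant is universal.*

**(c)** *The trajectory can also be generated exactly while querying only the string built so far. This takes at most $J+8L$ expected calls, where $J$ is the expected number of insertion moves. If the policy keeps a common clock, all these calls are to the original oracles. Otherwise they use local clocks.*

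These bounds count the calls needed to carry out the moves. A policy that consults the network to choose a move, for instance to rank masks by confidence, pays for that call separately.

**The algorithm for (b).** Which positions appear in an insertion move is decided by the length and the thresholds. We therefore proceed as follows.

1. Sample the length $n$ exactly.
2. Draw $n$ thresholds and keep a private canvas of $n$ masks.
3. Answer insertion moves from the thresholds.
4. Answer an unmasking move by one call on the private canvas at clock $0$, and write the result on the canvas.

The difficulty lies in step 1. A FlexMDM has no head for the length distribution, and that distribution may be irregular at every scale. We show that the odds $(1-u)/u$ can be multiplied by a fixed factor, exactly, with $O(1)$ expected calls, however many masks this inserts. The reason is that $r$ calls reveal $r$ posterior moments of the length. These moments certify pointwise lower bounds on the law of the next count, and the uncertified mass is summable over $r$.

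**Proposition 2 (Lower bounds).** *Let $n\ge1$ and $0\le\tau<1$.*

**(a)** *For every $\epsilon>0$ there is a vocabulary with the following property. Any algorithm that samples every distribution on length-$n$ strings within total variation $\tau$ makes at least $(1-\tau)n-\epsilon$ expected calls on one of them. This holds even with local-clock oracles.*

**(b)** *Over a binary vocabulary, there is a common-clock insertion move from a fixed string $x$, and a family of targets under which it inserts exactly $n$ masks, with the following property. Any algorithm that samples this move within total variation $\tau$, using common-clock calls on strings obtained by adding masks to $x$, makes at least $((1-\tau)n-3)/(\log_2n+4)$ expected calls on one of these targets.*

**Remark.** Part (a) shows that the constant $1$ in Theorem 1(b) is optimal. Part (b) shows that an insertion move taken in isolation can require almost one call per mask. The private canvas avoids this cost by fixing the alignment before any tokens are revealed.

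## 5 Any-Order Insertion without a Clock

Kim et al. regard continuous time as essential to the way FlexMDMs model length. With a different interpolant, any-order generation of variable-length strings needs no clock at all.

**Splitting networks.** Assume that $p$ is supported on nonempty strings. Start from a single mask. At each step, the policy selects a mask $i$ of the current string $x$. A network $F(x,i,\cdot)$ then replaces it by some $e\in\Sigma\cup\{\mathbf{mm}\}$. Thus the mask is either revealed or gains a neighbor. The network sees no time, gap labels or history.

A *derivation* of $y$ from $x$ assigns to each mask of $x$ an ordered full binary tree with tokens at its leaves, so that substituting the leaves gives $y$. A finished run records a derivation from $\mathbf m$. We call $F$ **order-free** if every policy finishes almost surely and all policies give the same law of derivations.

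**Design of the interpolant.** Fix $\lambda,\rho>0$. A split of mask $i$ in $x$ has weight
$$\omega(x,i,\mathbf{mm})=\lambda^{\mathbf 1\{i=1\}}\rho^{\mathbf 1\{i=|x|\}},$$
and revealing a token has weight $1$. The product of these weights depends only on the derivation. Indeed, a node is first in the current string exactly when it lies on the leftmost branch below the first symbol, and similarly on the right.

Let $N(x,y)$ be the total weight of the derivations of $y$ from $x$. Put
$$Z(x)=\sum_y p(y)\frac{N(x,y)}{N(\mathbf m,y)},\qquad F_{p,\lambda,\rho}(x,i,e)=\omega(x,i,e)\frac{Z(x[i\leftarrow e])}{Z(x)}, \tag{4}$$
the latter wherever $Z(x)>0$. For $\lambda=\rho=1$, the interpolant draws $Y\sim p$ and a uniform binary tree on its positions, and $N(\mathbf m,y)$ is a Catalan number.

**Theorem 2 (Clock-free inference and its converse).**

**(a)** *The network $F_{p,\lambda,\rho}$ is order-free. Under every policy it outputs an exact sample from $p$, using $2n-1$ calls for an output of length $n$.*

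**(b)** *Every order-free splitting network with strictly positive entries equals $F_{p,\lambda,\rho}$ for some $\lambda,\rho>0$, where $p$ is its output law.*

**Remark.** The network can be trained by revealing the random tree under any policy and minimizing cross-entropy (Appendix E). Dropping the clock has a cost in parallelism. A uniform binary tree with $n$ leaves has expected height $\Theta(\sqrt n)$ (Flajolet and Odlyzko, 1982), so that many rounds are needed even if all masks move at once.

## 6 Conclusion

The any-order guarantee for FlexMDMs extends to insertions and holds with finitely many network calls. In the worst case, exact variable-length generation costs one call per token, up to an additive logarithm. Whether that logarithm is necessary remains open.

Like the theorem they extend, our results concern ideal networks. In particular, the length sampler uses high-order moments and unoptimized constants, and we make no claim about its stability under learning error.

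## A Related Works

**Insertion models.** Continuous-time insertion processes also appear in Havasi et al. (2025), Ding et al. (2026) and Patel et al. (2026b). S. Kim et al. (2026) temper the placement of FlexMDM insertions at inference time. Maram et al. (2026) train a time-blind insertion model with corrections. We know of no earlier guarantee that covers arbitrary adaptive choices of gap for FlexMDMs, or that makes the total cost of exact insertion logarithmic.

**Any-order inference.** The common-clock posterior and its independence of the unmasking schedule are due to Kim et al. (2025a). Our interpolant follows the teacher-forced chain that J. Kim et al. (2026) use for MDMs. Local clocks are the analogue for gaps of per-token noise levels (B. Chen et al., 2024). Predicting the length first is standard when a length head is available (Ghazvininejad et al., 2019).

**Exact simulation.** Exact simulators for fixed-length discrete diffusion include uniformization (Chen and Ying, 2024) and first hitting (Zheng et al., 2024). Lemma D.1 uses thinning (Lewis and Shedler, 1979), which Pellerin et al. (2026) apply to count-valued diffusion. What is specific to our setting is an envelope that reaches clock $0$ at linear expected cost, without a bound on rates or lengths. Lemma D.2 combines sampling from converging envelopes (Devroye, 1986; Nacu and Peres, 2005) with the principle that mixtures with matching moments are close (Wu and Yang, 2016).

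**Lower bounds.** Proposition 2 uses the idea of Chen, Cong and Li (2025) of hiding a code of unknown dimension. Random affine codes were used for parallel sampling lower bounds by Anari, Gao and Rubinstein (2024).

**Tree-structured generation.** The split move resembles the expansion move of Wu et al. (2025). Generation by trees or blanks goes back to Stern et al. (2019), Welleck et al. (2019) and Shen et al. (2020). Formula (4) is a Doob transform of the kind used in flow networks (Bengio et al., 2021). Theorem 2 identifies the weights for which the policy may choose the mask freely.

## B Notation

Positions are numbered from $1$ and gaps from $0$. The string $x[i\leftarrow e]$ is $x$ with its $i$-th symbol replaced by $e$. We write $(R)_j=R(R-1)\cdots(R-j+1)$, and $\binom Rj=(R)_j/j!$ for every integer $R$, including negative ones. The forward difference is $\Delta b(R)=b(R+1)-b(R)$, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$.

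At a reachable configuration other than the initial one, all clocks are less than $1$. A string $y$ contributes at most $\binom{|y|}{|x|}$ completions, so $q_z$ is well defined there and has all moments. At the initial configuration, $g_0=L$.

## C Local Clocks: Proofs for Section 3

Say that the hidden variables are *in equilibrium at $z$* if $(Y,S)\sim q_z$ and, given $(Y,S)$, the hidden thresholds are independent, with those in gap $i$ uniform on $(0,u_i)$.

**Proof of Proposition 1.** We condition on the policy's randomness and show by induction that equilibrium holds given the history. It holds initially.

Revealing token $v$ at mask $i$ restricts (2) to the completions of $x[i\leftarrow v]$ and says nothing more about the thresholds. This preserves equilibrium.

In an insertion move, each hidden position of gap $i$ appears independently with probability $\delta_i$. Suppose the counts are $(k_i)$ and the new configuration is $z'$. A completion $(y,S')$ of the new string corresponds to exactly one completion $(y,S)$ of the old string, together with a choice of $k_i$ positions in each gap. Its probability is proportional to
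$$p(y)\prod_i u_i^{G_i}\delta_i^{k_i}(1-\delta_i)^{G_i-k_i}=\prod_i(u_i-u_i')^{k_i}\cdot p(y)\prod_i(u_i')^{G_i-k_i}.$$
The first product on the right does not depend on the completion. The rest is the weight (2) at $z'$, because the subgaps of gap $i$ hide $G_i-k_i$ positions in total. The remaining thresholds are independent and uniform on $(0,u_i')$. ∎

We also need to follow an insertion move one mask at a time. Fix $z$ and targets $u'$. For $0<\theta\le1$, let $z_\theta$ have the same string and clocks $u(\theta)=u'+\theta(u-u')$.

Call a hidden position *pending* if the move will insert it. Let $K_i$ count the pending positions in gap $i$, and let $K=\sum_iK_i$. A pending position $j$ in gap $i$ has *mark* $(W_j-u_i')/(u_i-u_i')$. Let $\Theta$ be the largest mark, with $\Theta=0$ if $K=0$. Finally, put
$$v_i(\theta)=\bigl(1-u_i'/u_i(\theta)\bigr)\,g_i(z_\theta),$$
with $v_i=0$ if $u_i=0$. One call at $z_\theta$ gives every $v_i(\theta)$.

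**Lemma C.1 (First insertion).** *In equilibrium at $z$, the distribution function of $\Theta$ is $\Phi(\theta)=\mathbb E\theta^K$, and*
$$v_i(\theta)=\mathbb E[K_i\theta^K]/\Phi(\theta). \tag{5}$$
*The event that the largest mark equals $\theta>0$ and lies in gap $i$ has density $\Phi(\theta)v_i(\theta)/\theta$. Given this event, equilibrium holds at $z_\theta$ with one mask inserted in gap $i$. Given $\Theta<\theta$, it holds at $z_\theta$.*

**Proof.** Given the pending positions, their marks are independent and uniform. This gives $\Phi$, and shows that the density in question is $\mathbb E[K_i\theta^{K-1}]$.

The event $\Theta<\theta$ says that the move to clocks $u(\theta)$ inserts nothing. By the preceding proof, it leaves equilibrium at $z_\theta$. Both sides of (5) therefore equal $\mathbb E[K_i\mid\Theta<\theta]$.

Finally, the joint density of a completion and of a specified position in gap $i$ having the largest mark $\theta$ is proportional to
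$$p(y)\,u_i(\theta)^{G_i-1}\prod_{l\ne i}u_l(\theta)^{G_l}.$$
This is the weight (2) after inserting that position. The other thresholds remain independent and uniform below their new clocks. ∎

## D Details for Section 4

### D.1 Proof of Theorem 1

We use two lemmas, whose proofs follow in Sections D.2 and D.3.

**Lemma D.1 (One insertion move).** *At a reachable configuration, the law (3) can be sampled exactly with at most $1+7V$ expected calls, where $V=\sum_i\delta_ig_i(z)$ is the expected number of new masks. Each call is on the string built so far. If $u$ and $u'$ are common clocks, so is every queried clock.*

**Lemma D.2 (Many masks in constantly many calls).** *There are universal constants $\kappa\in(0,\frac12]$ and $C$ with the following property. Let $0<\alpha<1$, let $n$ be the length of $Y\sim p$, and let*
$$\ell\mid n\sim\mathrm{Bin}(n,\alpha),\qquad K\mid(n,\ell)\sim\mathrm{Bin}(n-\ell,\kappa\alpha).$$
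*Given $\ell$, the conditional law of $K$ can be sampled exactly by calls on all-mask strings at the common clock $1-\alpha$. The expected number of calls, averaged over $\ell$, is at most $C$.*

**Part (a).** By the proof of Proposition 1, each move of the interpolant has the same conditional law as the corresponding move of the sampler. Their trajectories therefore have the same law. The interpolant ends at $Y\sim p$.

For a move between common clocks, Lemma C.1 shows that the next mask appears in gap $i$ with hazard
$$\frac{v_i(\theta)}{\theta}\,|d\theta|=\frac{g_i(z_\theta)}{u(\theta)}\,|du(\theta)|.$$
The lemma applies again after each insertion. With $u=1-\alpha_t$, this is the CTMC of Kim et al.

**Part (b).** Consider the interpolant with a common clock $1-\alpha$ and no unmasking. Its state is $\mathbf m^\ell$, where $\ell\mid n\sim\mathrm{Bin}(n,\alpha)$. By Proposition 1 these states form a Markov chain, which ends at $\mathbf m^n$. We simulate this chain.

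One call on the empty string gives $L$. Advance to $\alpha=1/(L+2)$ by Lemma D.1, at an expected cost of at most $8$. Then apply Lemma D.2 repeatedly. Each application replaces $\alpha$ by $\alpha+\kappa\alpha(1-\alpha)$, and so multiplies the odds $\alpha/(1-\alpha)$ by
$$\frac{1+\kappa(1-\alpha)}{1-\kappa\alpha}\ge1+\kappa.$$
After a deterministic number $O(\log(2+L))$ of applications, we have $1-\alpha\le1/(L+2)$. Fewer than one position remains hidden on average, so Lemma D.1 reaches clock $0$ at an expected cost of at most $8$. This samples $n$ exactly.

Now draw the thresholds and run the interpolant afresh under the given policy, deferring each token of $Y$ until it is requested. The requested position is determined by $n$, the thresholds, the policy's randomness and the tokens already revealed. Given $n$, the thresholds and that randomness are independent of $Y$. The requested token therefore has its conditional law under $p$ given the length and the previously revealed tokens at their positions.

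This conditional law is the output of $f$ on the private canvas at clock $0$. Each position is requested once, so these calls number $L$ in expectation.

**Part (c).** Use Lemma D.1 for each insertion move. The sum of $V$ over all moves has expectation $L$, since each position is inserted once. Insertions thus cost at most $J+7L$ expected calls, and unmaskings cost $L$. ∎

### D.2 Proof of Lemma D.1

**An envelope.** Use the notation of Lemma C.1, and let $V(\theta)=\sum_iv_i(\theta)$, so that $V(1)=V=\mathbb EK$. Since $K$ and $\theta^K$ are negatively correlated, (5) gives $V(\theta)\le V$. We also have $\mathbb E[K\theta^K]\le V\theta$ and $\Phi(\theta)\ge1-V+V\theta$. Hence $V(\theta)\le\bar V(\theta)$, where
$$\bar\Phi(\theta)=\begin{cases}\theta^V,&V\ge1,\\ 1-V+V\theta,&V<1,\end{cases}\qquad \bar V(\theta)=\frac{\theta\,\bar\Phi'(\theta)}{\bar\Phi(\theta)}.$$

**The algorithm.** In each round, draw $\theta\in[0,1]$ with distribution function $\bar\Phi$.

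- If $\theta=0$, set the clocks to their targets and stop.
- Otherwise the round is a *proposal*. Move to $z_\theta$ and make a call there. With probability $v_i(\theta)/\bar V(\theta)$, insert a mask in gap $i$; this is an *acceptance*. With the remaining probability, insert nothing.

New gaps inherit their parent's target. After an acceptance, one more call gives the new value of $V$.

**Correctness.** The ratio $\bar\Phi/\Phi$ is nondecreasing on $(0,1]$ and equals $1$ at $1$. It is therefore the distribution function of a variable $\Theta'\in[0,1]$, which we take independent of the hidden variables. The maximum of $\Theta$ and $\Theta'$ has distribution function $\bar\Phi$.

Given that this maximum equals $\theta>0$, it is a mark in gap $i$ with probability $v_i(\theta)/\bar V(\theta)$. Otherwise all we have learned about the hidden variables is that $\Theta<\theta$. In both cases Lemma C.1 restores equilibrium at the new configuration. If the maximum is $0$, nothing is pending. The rounds thus have the law of successive observations of the true move. It remains to bound their number.

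**Cost.** Fix a round. Let $a$ be its acceptance probability, and let $V^+$ be the value of $V$ afterwards, with $V^+=0$ on stopping. Since $V$ is the conditional mean of the pending count,
$$\mathbb EV^+=V-a.$$
Define the concave function $\chi(w)=w$ for $w\le1$ and $\chi(w)=1+\log w$ for $w\ge1$. We claim that
$$\mathbb P(\text{proposal})\le2\bigl(\chi(V)-\mathbb E\chi(V^+)\bigr)+4a. \tag{6}$$
On a proposal, write $A=V(\theta)/\bar V(\theta)$.

Suppose $V\ge1$. A proposal is certain, and $a=\mathbb EA$. On rejection, $V^+=AV$. Since $\chi'\ge1/V$ on $[0,V]$, we then have $\chi(V^+)\le\chi(V)-(1-A)$. On acceptance, the tangent to $\chi$ at $2V$ gives $\chi(V^+)\le\chi(V)+V^+/(2V)$. Therefore
$$\mathbb E\chi(V^+)\le\chi(V)+\tfrac12-\mathbb E(1-A)^2\le\chi(V)-\tfrac12+2a,$$
which is (6).

Suppose $V<1$. A proposal has probability $V=\chi(V)$. On rejection, $V^+\le A$, so
$$\mathbb E[V^+;\text{rejection}]\le\mathbb E[A(1-A);\text{proposal}]\le a.$$
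Use $\chi(w)\le\log2+w/2$ on acceptance and $\chi(w)\le w$ on rejection. This gives
$$\mathbb E\chi(V^+)\le a\log2+\tfrac12(V-a)+\tfrac12a=a\log2+\tfrac12V,$$
and (6) follows again.

Sum (6) over any finite number of rounds. The terms in $\chi$ telescope, and the expected number of acceptances is at most the initial $V$. The expected number of proposals is thus at most $2\chi(V)+4V\le6V$. In particular, the algorithm stops almost surely. There is one initial call, one per proposal and one per acceptance, for a total of at most $1+7V$ in expectation. ∎

### D.3 Proof of Lemma D.2

The constant $\kappa$ is chosen in Step 4. Put
$$u=1-\alpha,\quad\delta=\kappa\alpha,\quad R=n-\ell,\quad\xi=\alpha n-\ell,\quad c=\lfloor u\ell/\alpha\rfloor,\quad\mu=\kappa u\ell.$$
The algorithm knows $c$ and $\mu$. Since $R-u\ell/\alpha=\xi/\alpha$,
$$\delta R=\mu+\kappa\xi,\qquad |R-c|\le|\xi|/\alpha+1. \tag{7}$$
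Let $b_k(R)=\mathbb P(\mathrm{Bin}(R,\delta)=k)$. We must sample from $P(k)=\mathbb E[b_k(R)\mid\ell]$.

**Step 1: calls give moments.** At $(\mathbf m^\ell,u)$, the posterior of the length is its prior reweighted by $\binom n\ell u^{n-\ell}$. Adding $j$ masks reweights this posterior by $(R)_j$. Hence
$$\mathbb E[(R)_{j+1}\mid\ell]=\mathbb E[(R)_j\mid\ell]\cdot\sum_ig_i(\mathbf m^{\ell+j},u).$$
If one of these moments vanishes, all later ones vanish and need no calls. So $r$ calls determine the conditional expectation of every polynomial in $R$ of degree at most $r$.

**Step 2: the binomial kernel is smooth.** We show that, for $r\ge2$ and $k\ge0$,
$$\sup_{R\ge0}|\Delta^rb_k(R)|\le D_{k,r}:=(6\delta)^r\Bigl(\frac r{k+r}\Bigr)^{(r+1)/2}. \tag{8}$$
The identity $\Delta b_k=\delta(b_{k-1}-b_k)$ gives the bound $(2\delta)^r$, which proves (8) for $k\le2r$.

For $k>2r$, use the generating function
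$$\sum_{R\ge0}b_k(R)w^R=\frac{(\delta w)^k}{(1-(1-\delta)w)^{k+1}}.$$
As $\delta\le\frac12$, for $|t|\le\pi$ we have
$$|1-(1-\delta)e^{\mathrm it}|^2=\delta^2+4(1-\delta)\sin^2(t/2)\ge\delta^2+t^2/5.$$
Fourier inversion and the substitution $t=\sqrt5\,\delta s$ give
$$|\Delta^rb_k(R)|\le\frac{(\sqrt5\,\delta)^{r+1}}{2\pi\delta}\int_{\mathbb R}|s|^r(1+s^2)^{-(k+1)/2}\,ds.$$
Let $h=(k+1)/(r+2)\ge1$. Bernoulli's inequality gives $(1+s^2)^{(k+1)/2}\ge(1+hs^2)^{(r+2)/2}$. The integral is therefore at most
$$h^{-r/2}\int_{\mathbb R}\frac{ds}{1+hs^2}=\pi h^{-(r+1)/2}.$$
Since $1/h\le3r/(k+r)$ and $\frac12\,15^{(r+1)/2}\le6^r$, this proves (8).

**Step 3: an exact sampler.** Let $r\ge2$ be even, and let
$$T_{k,r}(R)=\sum_{j<r}\binom{R-c}j\Delta^jb_k(c)$$
be the Newton polynomial of $b_k$ at $c$. For every integer $R\ge0$,
$$|b_k(R)-T_{k,r}(R)|\le D_{k,r}\binom{R-c}r. \tag{9}$$
Indeed, the remainder has vanishing differences of orders $0,\dots,r-1$ at $c$, and its $r$-th difference is bounded by (8). Sum $r$ times away from $c$, using
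$$\sum_{i=0}^{d-1}\binom ij=\binom d{j+1},\qquad\sum_{i=1}^d\Bigl|\binom{-i}j\Bigr|=\Bigl|\binom{-d}{j+1}\Bigr|.$$
This bounds the remainder by $D_{k,r}\bigl|\binom{R-c}r\bigr|$. The absolute value can be dropped, since a product of an even number of consecutive integers is nonnegative.

By Step 1, $r$ calls determine
$$E_r=\mathbb E\Bigl[\binom{R-c}r\Bigm|\ell\Bigr],\qquad A_r(k)=\mathbb E[T_{k,r}(R)\mid\ell]-D_{k,r}E_r.$$
By (9), $P(k)-2D_{k,r}E_r\le A_r(k)\le P(k)$. Define the finite window
$$I_r=\bigl\{k\ge0:\ |k-\mu|\le r\sqrt{\mu+1},\ \ k+r\ge(\mu+r)/2\bigr\}.$$
Set $P_0=0$. Let $P_r=\max(P_{r-2},A_r)$ on $I_r$, and $P_r=P_{r-2}$ elsewhere. Then $0\le P_2\le P_4\le\dots\le P$. The missing mass $d_r=1-\sum_kP_r(k)$ satisfies
$$d_r\le\mathbb P(K\notin I_r\mid\ell)+2E_r\sum_{k\in I_r}D_{k,r}. \tag{10}$$

Draw $U$ uniformly from $(0,1)$. Compute $P_2,P_4,\dots$ until $\sum_kP_r(k)>U$, and output $k$ with probability proportional to $P_r(k)-P_{r-2}(k)$. If $d_r\to0$, the output law is $\sum_r(P_r-P_{r-2})=P$. The expected number of calls given $\ell$ is at most $2+2\sum_{r=2,4,\dots}d_r$. It thus suffices to bound $\sum_r\mathbb Ed_r$ by a universal constant.

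**Step 4: a moment bound uniform in $p$.** Define
$$X_r=\frac{|\xi|+r}{\sqrt{r(u\ell+r)}}.$$
We claim that $\|X_r\|_r\le C_0$ for all $r\ge2$, where $C_0\ge1$ is universal.

Condition on $n$. Then $-\xi$ is a centered binomial variable with variance $\sigma^2=n\alpha u$. The moment form of Bernstein's inequality states that $\|\xi\|_j\le C_1(\sigma\sqrt j+j)$ for all $j\ge1$, with $C_1$ universal (Boucheron et al., 2013, Chapter 2). Thus $\Xi=|\xi|/(\sigma\sqrt r+r)$ satisfies $\|\Xi\|_{2r}\le2C_1$.

Since $\sigma^2\le u\ell+|\xi|$,
$$|\xi|\le\Xi\bigl(\sqrt{ru\ell}+r\bigr)+\Xi\sqrt{r|\xi|}\le\Xi\bigl(\sqrt{ru\ell}+r\bigr)+\tfrac12|\xi|+\tfrac12r\,\Xi^2.$$
Hence $X_r\le1+4\Xi+\Xi^2$. This proves the claim for each $n$, and so also after averaging over $n$. We now fix $\kappa=(48C_0)^{-2}$.

**Step 5: summing the missing mass.** Consider first the second term of (10). Since $|I_r|\le3r\sqrt{\mu+r}$, the definitions of $I_r$ and $D_{k,r}$ give
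$$\sum_{k\in I_r}D_{k,r}\le5r^{3/2}(6\delta)^r\Bigl(\frac{2r}{\mu+r}\Bigr)^{r/2}.$$
By (7) and $r!\ge(r/e)^r$,
$$\delta^r\binom{R-c}r\le\Bigl(\frac{e\kappa(|\xi|+r)}r\Bigr)^r.$$
Also $\mu+r\ge\kappa(u\ell+r)$ and $6\sqrt2\,e<24$. By the tower property,
$$\mathbb E\Bigl[E_r\sum_{k\in I_r}D_{k,r}\Bigr]\le5r^{3/2}(24\sqrt\kappa)^r\,\mathbb EX_r^r\le5r^{3/2}2^{-r},$$
which is summable.

For the first term of (10), put $B=(K-\mu)^2/(\mu+1)$. By (7),
$$\mathbb E[(K-\mu)^2\mid n,\ell]\le\delta R+\kappa^2\xi^2\le\mu+1+2\kappa^2\xi^2.$$
Since $\mu+1\ge\kappa(u\ell+2)$, we obtain $\mathbb EB\le1+4\kappa\,\mathbb EX_2^2\le2$. So $K$ violates the first condition defining $I_r$ with probability at most $2/r^2$.

It violates the second condition only if $r<\mu-2K$. There are at most $\mu\mathbf 1\{K<\mu/2\}$ such values of $r$. On the event $K<\mu/2$,
$$\mu\le1+\frac{\mu^2}{\mu+1}\le1+4B.$$
Therefore $\sum_r\mathbb P(K\notin I_r)\le\sum_r2/r^2+9$. Both terms of (10) have universally bounded sums, as required. ∎

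### D.4 Proof of Proposition 2

Let $Q$ be prime. A *pin query* to a full-support distribution $\nu$ on $\mathbb F_Q^n$ fixes some coordinates and returns the conditional marginals of the others.

**Lemma D.3.** *Suppose an algorithm samples every full-support $\nu$ within total variation $\tau$ using pin queries. Let $M$ be its expected number of queries on the uniform distribution. Then*
$$M\cdot\min\Bigl\{1+\frac{n+1}{Q-1},\ \log_2n+4\Bigr\}\ge(1-\tau)n-\frac3{Q-1}.$$

**Proof.** Fix $r\in\{1,\dots,n\}$ and $\eta\in(0,1)$. Draw $H\in\mathbb F_Q^{r\times n}$ and $b\in\mathbb F_Q^r$ uniformly, and let $\mathcal C=\{c:Hc=b\}$. Take
$$\nu=(1-\eta)\,\mathrm{Unif}(\mathcal C)+\eta\,\mathrm{Unif}(\mathbb F_Q^n),$$
or take $\nu$ uniform if $\mathcal C$ is empty. Emptiness requires the rows of $H$ to be dependent, which has probability at most $Q^{r-n}/(Q-1)$.

Call a query *informative* if its answer differs from the answer under the uniform distribution. Fix a query with $m$ free coordinates. On an affine subspace, each coordinate is either uniform or constant. An informative query must therefore satisfy two conditions.

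- Its pins extend to an element of $\mathcal C$. This has probability at most $Q^{m-r}$.
- The row span of the $m$ free columns of $H$ contains a standard basis vector. This has probability at most $nQ^{r-m}$.

So the query is informative with probability at most $\min\{1,Q^{m-r},nQ^{r-m}\}$. The sum of this quantity over $r$ is at most each of the two terms in the minimum in the statement.

Couple the runs on $\nu$ and on the uniform distribution by using the same randomness. They agree unless the latter run makes an informative query. That run is independent of $(H,b)$, so its output lies in $\mathcal C$ with probability at most $Q^{-r}$. The run on $\nu$ lands in $\mathcal C$ with probability at least $1-\eta-\tau-Q^{r-n}/(Q-1)$. Hence an informative query occurs with probability at least
$$1-\eta-\tau-Q^{-r}-\frac{Q^{r-n}}{Q-1}.$$
Sum over $r$, apply the union bound to the queries, and let $\eta\to0$. ∎

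**Part (a).** Let $\Sigma=\{1,\dots,n\}\times\mathbb F_Q$, and encode $c\sim\nu$ as $((1,c_1),\dots,(n,c_n))$. The tokens of any feasible configuration pin coordinates of $c$. The admissible position lists $S$ and their clock weights do not otherwise depend on $c$. Under $q_z$, therefore, $S$ has a known law and is independent of $c$, and $c$ has law $\nu$ conditioned on the pins.

Feasibility is the same for all full-support $\nu$, so one pin query answers any call. Apply Lemma D.3 with $Q$ sufficiently large.

**Part (b).** Take $Q=2$. Encode $c$ as the letter $a$ followed by $n$ blocks, where block $i$ is $baa$ if $c_i=0$ and $aba$ if $c_i=1$. Let $x=a^{2n+1}$, and consider the move from common clock $\frac12$ to $0$.

Each encoded string contains $x$ as a subsequence in exactly one way, and all encoded strings have the same length. The move therefore inserts $n$ masks whose locations encode a sample from $\nu$.

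Adding masks to $x$ either is infeasible for every $\nu$, or pins some coordinates of $c$. In the second case, a feasible common-clock call is determined by the conditional marginals under those pins. Apply Lemma D.3. ∎

## E Details for Section 5

### E.1 Proof of Theorem 2(a)

Fix any mask $i$ of $x$. In a derivation from $x$, the tree at $i$ is either a single token or a root with two subtrees. Thus
$$N(x,y)=\sum_e\omega(x,i,e)\,N(x[i\leftarrow e],y),$$
and the same identity holds for $Z$. Since $Z(\mathbf m)=1$ and every nonempty string can be reached from $\mathbf m$, all values of $Z$ are finite. The identity also shows that (4) is a probability distribution over $e$, for every choice of $i$.

Fix the policy's randomness. Each derivation $T$ of a clean string $y$ from $\mathbf m$ then corresponds to exactly one run. Let $\omega(T)$ be its weight. The probabilities in (4) telescope along the run to
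$$\omega(T)\,Z(y)=p(y)\frac{\omega(T)}{N(\mathbf m,y)}. \tag{11}$$
This does not depend on the policy. It sums to $p(y)$ over derivations of $y$, and hence to $1$ in total. The sampler therefore finishes almost surely, is order-free, and has output law $p$. A derivation with $n$ leaves uses $n-1$ splits and $n$ unmaskings. ∎

Since a derivation determines the run, drawing a derivation from (11) and revealing it under any policy reproduces the sampler's trajectory law. The cross-entropy minimizer at each visited pair $(x,i)$ is thus $F_{p,\lambda,\rho}(x,i,\cdot)$, which justifies the training procedure of Section 5.

### E.2 Proof of Theorem 2(b)

Let $F$ be positive and order-free. Any valid ordering of the moves of a given derivation is followed by some deterministic policy. The probability of the derivation is therefore the product of the entries of $F$ along any such ordering.

Put $a_k(i)=F(\mathbf m^k,i,\mathbf{mm})$. Build $\mathbf m^k$, split its masks $i<j$ in either order, and then unmask from left to right. The two runs record the same derivation. Cancelling their common positive factors gives
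$$a_k(i)\,a_{k+1}(j+1)=a_k(j)\,a_{k+1}(i)\qquad(1\le i<j\le k). \tag{12}$$
Taking $i=1$ with every $j$, and $j=k$ with every $i$, shows that for each $k\ge2$ there is a constant $c_k>0$ with
$$a_{k+1}(i)=c_k\,a_k(i)\quad(i\le k-1),\qquad a_{k+1}(j+1)=c_k\,a_k(j)\quad(j\ge2). \tag{13}$$

Define $\lambda=a_3(1)/a_3(2)$ and $\rho=a_3(3)/a_3(2)$. The case $k=2$ of (13) gives $a_2\propto(\lambda,\rho)$. For $k\ge3$, (13) determines every entry of $a_{k+1}$, so by induction $a_k\propto(\lambda,1,\dots,1,\rho)$. Including the trivial case $k=1$, there are constants $\gamma_k>0$ such that
$$a_k(i)=\gamma_k\,\omega(\mathbf m^k,i,\mathbf{mm}).$$

Now take a derivation $T$ of a string $y$ of length $n$. Perform all its splits first, and then unmask from left to right. Its probability is
$$\omega(T)\,\gamma_1\cdots\gamma_{n-1}\,h(y),$$
where $h(y)$ is the product of the unmasking probabilities from $\mathbf m^n$ to $y$ and does not depend on $T$. Summing over $T$ gives $p(y)$. The law of derivations is therefore (11).

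Finally, this law determines the network. Every string $x$ is the current string of some partial derivation, which has positive probability. The entry $F(x,i,e)$ is the conditional probability that this partial derivation continues with $e$ at mask $i$. Hence $F=F_{p,\lambda,\rho}$. ∎

**Remark.** Equation (12) has the form of the defining relations of Thompson's group $F$. The two free parameters parallel the classical fact that this group has abelianization $\mathbb Z^2$ (Cannon et al., 1996).
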